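\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Ass}{Assumption}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\lap}{\bar{\vect{p}}}
\newcommand{\eo}{\epsilon_{\Omega}}

\begin{document}

\title{Optimal steady accuracy of finite-time enclosing control for multiple bounded-speed targets under a smoothness budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Followers that orbit several moving targets cannot track the targets' center exactly with continuous inputs if the only restriction on the targets is a speed bound $\beta$. We determine how small the error can be. Suppose that after settling, each input minus its nominal orbital velocity must have a given concave modulus of continuity $\Omega$ that reaches the value $2\beta$. Then the infimum of the guaranteed position error is exactly $\frac12\int_0^\infty\max\{2\beta-\Omega(s),0\}\,ds$. No deterministic causal controller does better, even if it is centralized and measures the target velocities. On connected undirected networks with a common clock, in which every target is observed, a continuous finite-dimensional distributed design comes within any margin of this value, in any prescribed time and from positions alone. It forms the spacing pattern exactly around a common estimated center, which bounds the relative error of the included angles independently of the number of followers. The optimal error under known constant delays is found as well.
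\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ ring} of vehicles that travels with a group of targets can escort, guard or confine them. The enclosing problem asks for local rules that make the vehicles (followers) orbit the geometric center of the targets (leaders) with a given radius and given angular gaps.

For one moving target, solutions include cyclic pursuit \cite{kim} and local laws that tolerate an unknown bounded velocity \cite{guo}. With several targets, no follower need see the center, so it has to be estimated over the network. Static targets are treated in \cite{chen10}. For moving targets of bounded speed, sign-type estimators recover the center exactly in finite time \cite{chen12,shi}, but their discontinuity causes dithering. Prescribed-time circumnavigation along ellipses is studied in \cite{zhao}.

Two remedies for dithering have been developed. The first uses higher-order sliding modes \cite{edcho,multi,chains}. These are exact, but they require a known bound on the accelerations or on higher derivatives. The second keeps only the speed bound and uses a continuous coupling, such as a boundary layer \cite{gudeta}, a prescribed-performance or funnel gain \cite{stamouli,lee}, or a fractional power.

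The last choice is that of Zhang \cite{zhang}, whose result we improve. It states that, after a time depending on the initial state, the estimates and the orbit radii are accurate to an adjustable $\epsilon$. The relative error of an included angle with desired value $a_i$ is then bounded by about $2\epsilon/(a_i\rho_d)$, where $\rho_d$ is the radius.

Such a result leaves open what a small $\epsilon$ costs. The error is reduced by steepening the coupling, and a steep continuous law can produce inputs that vary almost as abruptly as those of a sign function. Moreover, the input in \cite{zhang} contains the derivative of the estimate, and through it the velocities of the observed leaders, so it can jump when they jump. We therefore measure dithering by the modulus of continuity of the input, and ask for the best accuracy compatible with a given modulus $\Omega$. We know of no earlier answer for enclosing control or distributed average tracking.

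We work under the assumptions of \cite{zhang}, allow the graphs to switch, and add a common clock. For every concave $\Omega$ that reaches $2\beta$, the contributions are as follows.
\begin{enumerate}
\item A continuous estimator whose outputs agree \emph{exactly} after a prescribed time, from any initial state. From then on their derivative has modulus $\Omega$, and their error exceeds
$\eo=\frac12\int_0^\infty\max\{2\beta-\Omega(s),0\}\,ds$
by at most an arbitrarily small margin.
\item A continuous controller, free of velocity measurements, that forms the pattern exactly around this common estimate. If its position error is $\epsilon<\rho_d$, the relative angle error is at most $\epsilon/(\rho_d-\epsilon)$. For $n$ evenly spaced followers and small $\epsilon$, this gains a factor of about $n/\pi$ over \cite{zhang}.
\item A proof that no deterministic causal controller with the same smoothness guarantees a position error below $\eo$. We also bound the radius and angle errors from below, and find the exact optimum under known constant delays.
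\end{enumerate}

Several ingredients are borrowed. Power-law consensus and fixed-time feedback come from \cite{wang,polyakov}, and the weighting of observations is the one used in \cite{shi,zhang}. Limiting derivatives by moving averages goes back to Steklov and is standard in trajectory planning \cite{fir}. For one follower and a linear modulus, our question becomes the game in which an acceleration-limited pursuer shadows a speed-limited evader \cite{lewin,fastrack}, and we claim no priority for the constant in that special case. Our contribution is the formula for general concave moduli and delays, together with its distributed realization.

\section{Preliminaries}

The norm $\|\cdot\|$ is Euclidean. We use the odd increasing function
$$\phi(x)=x^{1/3}+x^3,$$
applied componentwise to vectors. All settling times below come from the following standard fact.

\begin{lemma}\label{lem:time}
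Let $Y\ge0$ be absolutely continuous on $[a,b]$ and satisfy $\dot Y\le-\kappa(t)\phi(Y)$ almost everywhere on $\{Y>0\}$. If $\kappa\ge0$ and $\int_a^b\kappa\ge2$, then $Y(b)=0$.
\end{lemma}
\begin{proof}
The function $G(y)=\int_0^y ds/\phi(s)$ satisfies
$$0\le G<\int_0^1s^{-1/3}ds+\int_1^\infty s^{-3}ds=2.$$
Since $Y$ is nonincreasing, $Y(b)>0$ would give $Y>0$ on $[a,b]$. Then $G(Y)$ would decrease by at least $2$, which is impossible.
\end{proof}

Fix a speed $\beta>0$. Smoothness is quantified as follows.

\begin{Def}
A \emph{budget} is a continuous, concave, nondecreasing function $\Omega$ on $[0,\infty)$ with $\Omega(0)=0$ that reaches $2\beta$. Let $\tau$ be the first point where $\Omega(\tau)=2\beta$, and put
\begin{equation}\label{eq:area}
\eo=\frac12\int_0^\tau\bigl(2\beta-\Omega(s)\bigr)\,ds .
\end{equation}
A signal $\vect{\nu}$ \emph{has modulus} $\Omega$ on an interval if $\|\vect{\nu}(t)-\vect{\nu}(t')\|\le\Omega(|t-t'|)$ for all $t,t'$ in that interval.
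\end{Def}

Every bounded uniformly continuous signal obeys some budget. A rate limit $\Omega(s)=As$ gives $\eo=\beta^2/A$. A H\"older budget $\Omega(s)=As^\alpha$ with $0<\alpha\le1$ gives
$$\eo=\frac{\alpha\beta}{1+\alpha}\Bigl(\frac{2\beta}{A}\Bigr)^{1/\alpha}.$$

To a budget we attach the kernel $K(s)=\Omega'(s)/(2\beta)$ for $0<s<\tau$, where $\Omega'$ is the right derivative, and $K(s)=0$ otherwise. It is nonnegative, it is nonincreasing on $(0,\infty)$, and its integral is one.

\begin{lemma}\label{lem:kernel}
Let $\vect{g}:\mathbb{R}\to\mathbb{R}^2$ be $\beta$-Lipschitz and let $\vect{c}=K*\vect{g}$. Then $\vect{c}$ is $C^1$, its derivative has modulus $\Omega$, and
$$\|\dot{\vect{c}}(t)\|\le\beta,\qquad \|\vect{c}(t)-\vect{g}(t)\|\le\eo\qquad\forall t.$$
\end{lemma}
\begin{proof}
By Fubini's theorem, $\vect{c}$ is a primitive of $\vect{y}=K*\dot{\vect{g}}$, and $\|\vect{y}\|\le\beta$. For $s>0$, the monotonicity of $K$ gives
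$$\begin{aligned}
&\|\vect{y}(t+s)-\vect{y}(t)\|\le\beta\int_{\mathbb{R}}|K(x+s)-K(x)|\,dx\\
&\quad=\beta\int_{-s}^0K(x+s)\,dx+\beta\int_0^\infty\bigl(K(x)-K(x+s)\bigr)dx\\
&\quad=2\beta\int_0^sK(x)\,dx\le\Omega(s).
\end{aligned}$$
So $\vect{y}$ is continuous and equals $\dot{\vect{c}}$. Finally, integration by parts yields
$$\|\vect{c}(t)-\vect{g}(t)\|\le\beta\int_0^\tau sK(s)\,ds=\frac12\int_0^\tau s\,\Omega'(s)\,ds=\eo .$$
\end{proof}

\section{Problem formulation}

There are $m$ leaders and $n\ge2$ followers in the plane, with dynamics
\begin{equation}\label{eq:dyn}
\dot{\vect{p}}^{\,t}_j=\vect{v}_j\quad(1\le j\le m),\qquad
\dot{\vect{p}}_i=\vect{u}_i\quad(1\le i\le n).
\end{equation}
The leaders' average position (LAP) is $\lap=\frac1m\sum_j\vect{p}^t_j$. Let $N_i$ be the set of communication neighbors of follower $i$, $N_i^T$ the set of leaders it observes, and $N_j^F$ the set of followers that observe leader $j$. These sets may depend measurably on time.

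\begin{Ass}\label{ass:graph}
At every instant the communication graph is undirected and connected, with unit weights.
\end{Ass}
\begin{Ass}\label{ass:obs}
At every instant each set $N_j^F$ is nonempty. An observer measures the position of a leader but not its velocity.
\end{Ass}
\begin{Ass}\label{ass:speed}
The velocities $\vect{v}_j$ are measurable and satisfy $\|\vect{v}_j\|\le\beta$, with $\beta$ known.
\end{Ass}
\begin{Ass}\label{ass:clock}
The followers share a coordinate frame and a clock. Follower $i$ knows $n$, $m$, its place in the pattern, and $|N_j^F|$ for $j\in N_i^T$.
\end{Ass}

The estimator of \cite{zhang} also uses the common frame and these three numbers. The clock and the fixed places are additional.

A pattern consists of a radius $\rho_d>0$, an angular velocity $w_d>0$, and included angles $a_i>0$ with sum $2\pi$. The desired offset of follower $i$ from the center is
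$$\vect{o}_i(t)=\rho_d[\cos\varphi_i(t),\ \sin\varphi_i(t)]^T,\qquad \varphi_i(t)=w_dt+\sum_{l<i}a_l .$$
Its \emph{position error} and \emph{maneuvering input} are
\begin{equation}\label{eq:err}
\vect{e}_i=\vect{p}_i-\vect{o}_i-\lap,\qquad \vect{\nu}_i=\vect{u}_i-\dot{\vect{o}}_i ,
\end{equation}
so that $\dot{\vect{e}}_i=\vect{\nu}_i-\dot{\lap}$. The maneuvering input is the part of $\vect{u}_i$ through which an estimator's dithering reaches the vehicle.

Let $\bar\theta_i\in[0,2\pi)$ be the counterclockwise angle from $\vect{p}_i-\lap$ to $\vect{p}_{i+1}-\lap$, with indices modulo $n$. The two errors bounded in \cite{zhang} are
$$e_{\rho,i}=\|\vect{p}_i-\lap\|-\rho_d,\qquad e_{\delta,i}=\bar\theta_i/a_i-1 .$$

\textit{\textbf{Problem 1}:} Given a budget $\Omega$, find the infimum of the numbers $E$ for which some causal controller ensures the following. For every motion allowed by Assumption~\ref{ass:speed} there is a finite time after which all $\vect{\nu}_i$ have modulus $\Omega$ and all $\|\vect{e}_i\|\le E$. Approach this infimum by a continuous distributed design under Assumptions~\ref{ass:graph}--\ref{ass:clock}.

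\section{Continuous finite-time estimator}

Each follower can form the local signal
$$\tilde{\vect{p}}_i=\frac nm\sum_{j\in N_i^T}\frac{\vect{p}_j^t}{|N_j^F|}.$$
By Assumption~\ref{ass:obs}, $\frac1n\sum_i\tilde{\vect{p}}_i=\lap$. The estimators in \cite{shi,zhang} run consensus directly on these moving signals, and a continuous coupling then leaves a persistent disagreement. We instead run consensus on stored samples, which do not move, and combine the results with the kernel $K$.

Choose a step $h>0$ and let $R=\lceil\tau/h\rceil+5$. Let $\chi(s)=\frac2h\sin^2(\pi s/h)$ on $[0,h]$ and $\chi(s)=0$ elsewhere. This is a continuous probability density with mean $h/2$. Follower $i$ keeps registers $\vect{x}_{i,l}\in\mathbb{R}^2$ for $0\le l<R$. With the local times $s_l=(t-lh)\bmod Rh$, they evolve by
\begin{equation}\label{eq:est}
\begin{aligned}
\dot{\vect{x}}_{i,l}={}&-2\chi(s_l)\,\phi(\vect{x}_{i,l})+\chi(s_l-h)\,\tilde{\vect{p}}_i\\
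&+2n^3\chi(s_l-2h)\sum_{j\in N_i}\phi(\vect{x}_{j,l}-\vect{x}_{i,l}).
\end{aligned}
\end{equation}
The three terms act in turn: they clear the register, load it, and average it over the network. Only one register is being averaged at any instant, so each follower broadcasts a single planar vector.

For the output, define on $\mathbb{R}$ the functions
$$\Lambda_k(t)=\max\{0,\,1-|t/h-k-4|\}\quad(k\ge1)$$
and $\Lambda_0=1-\sum_{k\ge1}\Lambda_k$. The weights $W_k=K*\Lambda_k$ are known in advance, and they are $C^1$ by the argument of Lemma~\ref{lem:kernel}. The estimate and its rate are the locally finite sums
\begin{equation}\label{eq:out}
\begin{aligned}
\vect{r}_i&=\sum_{k\ge0}W_k(t)\,\vect{x}_{i,k\bmod R},\\
\vect{y}_i&=\sum_{k\ge0}\dot W_k(t)\,\vect{x}_{i,k\bmod R}.
\end{aligned}
\end{equation}
No measured signal is differentiated. The right-hand sides of \eqref{eq:est} and \eqref{eq:out} are continuous in the states and the measurements. They are also continuous in time when the graphs are fixed.

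\begin{theorem}\label{th:est}
Let Assumptions~\ref{ass:graph}--\ref{ass:clock} hold, let $\Omega$ be a budget and let $h>0$. From any initial state, \eqref{eq:est} has a unique solution on $[0,\infty)$. There is a $C^1$ curve $\vect{c}$, whose derivative has modulus $\Omega$ and norm at most $\beta$, such that for all $i$ and all $t\ge3h$,
$$\vect{r}_i(t)=\vect{c}(t),\qquad \vect{y}_i(t)=\dot{\vect{c}}(t),$$
and
\begin{equation}\label{eq:eps}
\|\vect{c}(t)-\lap(t)\|\le\epsilon:=\eo+\tfrac52\beta h .
\end{equation}
\end{theorem}

\begin{proof}
At each time, the stacked right-hand side of \eqref{eq:est} is a locally bounded measurable forcing term minus the gradient of a convex function that is minimal at the origin. Carath\'eodory's theorem gives local solutions. By convexity, the distance between two solutions cannot increase, and the norm of a solution grows at a rate no larger than the norm of the forcing term. Solutions are therefore unique and global.

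Fix $k\ge0$ and follow the register $l=k\bmod R$. On $[kh,(k+1)h]$ only the first term acts. Lemma~\ref{lem:time}, applied to the absolute value of each component, gives $\vect{x}_{i,l}((k+1)h)=\vect{0}$. On the next step only the second term acts. At time $(k+2)h$ the average of $\vect{x}_{i,l}$ over $i$ is therefore
\begin{equation}\label{eq:q}
\vect{q}_k=\int_0^h\chi(s)\,\lap\bigl((k+1)h+s\bigr)\,ds .
\end{equation}

On $[(k+2)h,(k+3)h]$ only the third term acts. It preserves the average, because the graph is undirected and $\phi$ is odd. Let $x_i$ be one component of $\vect{x}_{i,l}$, let $\bar x$ be the average of the $x_i$, and define $Y\ge0$ by $n^3Y^2=\sum_i(x_i-\bar x)^2$. Then
$$\max_ix_i-\min_ix_i\ge\max_i|x_i-\bar x|\ge nY.$$
By connectivity, some current edge has $|x_i-x_j|\ge Y$. Summing over the edges gives
$$\begin{aligned}
n^3Y\dot Y&=-2n^3\chi(s_l-2h)\sum_{\{i,j\}}(x_i-x_j)\,\phi(x_i-x_j)\\
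&\le-2n^3\chi(s_l-2h)\,Y\phi(Y).
\end{aligned}$$
By Lemma~\ref{lem:time}, $Y=0$ at the end of this step. The register then stays constant until it is cleared again. Thus
\begin{equation}\label{eq:hold}
\vect{x}_{i,k\bmod R}(t)=\vect{q}_k\quad\text{for }(k+3)h\le t\le(k+R)h .
\end{equation}

For $t\ge3h$, both $W_k(t)$ and $\dot W_k(t)$ vanish unless $(k+3)h\le t\le(k+5)h+\tau$. This range lies inside the one in \eqref{eq:hold}. Hence $\vect{r}_i=\vect{c}$ and $\vect{y}_i=\dot{\vect{c}}$ for $t\ge3h$, where
$$\vect{c}=K*\vect{g},\qquad \vect{g}=\sum_{k\ge0}\Lambda_k\vect{q}_k .$$
The curve $\vect{g}$ equals $\vect{q}_0$ up to time $4h$. Afterwards it interpolates linearly between the values $\vect{q}_k$ at the times $(k+4)h$. The LAP is $\beta$-Lipschitz, so \eqref{eq:q} gives $\|\vect{q}_{k+1}-\vect{q}_k\|\le\beta h$, and $\vect{g}$ is $\beta$-Lipschitz too. Lemma~\ref{lem:kernel} now gives the claims on $\dot{\vect{c}}$, as well as $\|\vect{c}-\vect{g}\|\le\eo$.

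It remains to compare $\vect{g}$ with $\lap$. If $t\ge3h$ and $\Lambda_k(t)>0$, all the times that occur in \eqref{eq:q} precede $t$. Therefore $\|\vect{q}_k-\lap(t)\|\le\beta\bigl(t-(k+\frac32)h\bigr)$. The $\Lambda_k$ are nonnegative, sum to one, and satisfy $\sum_k(k+4)h\Lambda_k(t)=\max\{t,4h\}$. It follows that $\|\vect{g}(t)-\lap(t)\|\le\frac52\beta h$, which proves \eqref{eq:eps}.
\end{proof}

The tuning has two steps.
\begin{enumerate}
\item Choose $\Omega$ according to the variation that the actuators tolerate. This fixes $\eo$ and $K$.
\item For a margin $\sigma>0$ and a settling time $T_1>0$, take $h\le\min\{2\sigma/(5\beta),\,T_1/3\}$.
\end{enumerate}
Neither the accuracy nor the settling time depends on the network. A small $h$ is paid for with more registers and larger internal gains.

Bounded noise in the observations does not destroy the agreement. If every measured leader position is wrong by at most $\mu$, each $\vect{q}_k$ changes by at most $\mu$. The same proof then gives a common estimate with error at most $\epsilon+\mu$, whose derivative has modulus $(1+2\mu/(\beta h))\Omega$.

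\section{Controller design}

We first steer the followers onto the pattern around the estimate and bound the real errors. We then compare these bounds with what any controller can achieve, without and with delays.

\subsection{Finite-time enclosing controller}

With a gain $k_p>0$, follower $i$ applies
\begin{equation}\label{eq:ctrl}
\vect{u}_i=\dot{\vect{o}}_i+\vect{y}_i-k_p\,\phi(\vect{p}_i-\vect{o}_i-\vect{r}_i).
\end{equation}

\begin{theorem}\label{th:ctrl}
Under the hypotheses of Theorem~\ref{th:est}, the closed loop \eqref{eq:dyn}, \eqref{eq:est}, \eqref{eq:out}, \eqref{eq:ctrl} has a unique global solution from any initial state, and each $\vect{u}_i$ is continuous on $[0,\infty)$. For $t\ge T:=3h+2/k_p$,
$$\vect{p}_i=\vect{c}+\vect{o}_i,\qquad \vect{\nu}_i=\dot{\vect{c}}\qquad\forall i .$$
In particular, on $[T,\infty)$ the pattern is exact around $\vect{c}$, each $\vect{\nu}_i$ has modulus $\Omega$, and $\|\vect{u}_i\|\le\beta+\rho_dw_d$.
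\end{theorem}
\begin{proof}
The signals $\vect{r}_i$ and $\vect{y}_i$ are continuous and do not depend on the followers' positions. Each component of \eqref{eq:ctrl} is decreasing in the corresponding component of $\vect{p}_i$. Existence and uniqueness follow as in Theorem~\ref{th:est}, and $\vect{u}_i$ is continuous. For $t\ge3h$, the vector $\vect{z}_i=\vect{p}_i-\vect{o}_i-\vect{c}$ obeys $\dot{\vect{z}}_i=-k_p\phi(\vect{z}_i)$. By Lemma~\ref{lem:time} it vanishes for $t\ge T$.
\end{proof}

The budget is claimed only after $T$. No fixed budget can hold throughout a transient of fixed length that starts arbitrarily far from the pattern.

\subsection{Bounded error}

\begin{theorem}\label{th:upper}
In the setting of Theorem~\ref{th:ctrl}, for all $i$ and all $t\ge T$,
$$|e_{\rho,i}|\le\|\vect{e}_i\|\le\epsilon=\eo+\tfrac52\beta h .$$
If $\epsilon<\rho_d$, then also
\begin{equation}\label{eq:angle}
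|e_{\delta,i}|\le\min\Bigl\{\frac{\epsilon}{\rho_d-\epsilon},\ \frac{2}{a_i}\arcsin\frac{\epsilon}{\rho_d}\Bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
All followers have the same error $\vect{e}_i=\vect{c}-\lap$. The first claim follows from \eqref{eq:eps} and the triangle inequality.

Fix $t$, and regard $(\vect{c}-\lap)/\rho_d$ as a complex number $\zeta$, so that $|\zeta|\le\epsilon/\rho_d<1$. Seen from the LAP, the point of the circle with phase $\varphi$ has bearing
$$\Theta(\varphi)=\varphi+\arg(1+\zeta e^{-\mathrm{i}\varphi}).$$
We have $\Theta(\varphi+2\pi)=\Theta(\varphi)+2\pi$ and
$$\Theta'(\varphi)=\operatorname{Re}\frac1{1+\zeta e^{-\mathrm{i}\varphi}}>0 .$$
Hence $\bar\theta_i=\Theta(\varphi_i+a_i)-\Theta(\varphi_i)$. The two bounds in \eqref{eq:angle} follow from $|\Theta'-1|\le|\zeta|/(1-|\zeta|)$ and $|\Theta(\varphi)-\varphi|\le\arcsin|\zeta|$, respectively.
\end{proof}

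The second term in \eqref{eq:angle} is of the kind obtained in \cite{zhang}. The first has no factor $1/a_i$, because neighboring followers make the same error.

\subsection{Optimality}

We now allow arbitrary controllers. Fix the initial states. A \emph{motion} is a family of leader paths that satisfies Assumption~\ref{ass:speed}. A \emph{causal controller} is any deterministic rule that assigns locally integrable inputs to each motion, such that motions which agree on $[0,t]$ produce inputs which agree on $[0,t)$. It may be centralized, discontinuous and infinite-dimensional, and it may use the current leader velocities.

The conditions we consider are bounds on errors and moduli of inputs, so a violation involves at most two instants. A controller \emph{guarantees} a list of such conditions if, for each motion, they all hold after some finite time. That time may depend on the motion. The next lemma removes this dependence.

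\begin{lemma}\label{lem:prefix}
Suppose a causal controller guarantees a list of conditions. Then there are a time $t_0$ and a motion on $[0,t_0]$ such that, for every continuation of this motion, the conditions hold on $[t_0,\infty)$.
\end{lemma}
\begin{proof}
Suppose not. Then any motion on an interval $[0,t_k]$ has a continuation with a violation inside $[t_k,t_{k+1})$ for some $t_{k+1}\ge t_k+1$. By causality, this violation persists however the motion is changed after $t_{k+1}$. Repeating the step produces a single motion with arbitrarily late violations, a contradiction.
\end{proof}

All the lower bounds exploit a sudden reversal of the leaders.

\begin{lemma}\label{lem:rev}
Let $\vect{b}$ be a unit vector. On $[t_1,t_1+\tau]$, let $\dot{\vect{x}}=\vect{\nu}+\beta\vect{b}$, where $\vect{\nu}$ has modulus $\Omega$ and $\vect{b}^T\vect{\nu}(t_1)\ge\beta-\eta$. Then
$$\vect{b}^T\bigl(\vect{x}(t_1+\tau)-\vect{x}(t_1)\bigr)\ge2\eo-\eta\tau .$$
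\end{lemma}
\begin{proof}
Integrate $\vect{b}^T\dot{\vect{x}}(t_1+s)\ge2\beta-\eta-\Omega(s)$ over $[0,\tau]$ and use \eqref{eq:area}.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\Omega$ be a budget, and consider any causal controller and any follower $i$.
\begin{enumerate}
\item[(a)] If it guarantees that $\vect{\nu}_i$ has modulus $\Omega$ and $\|\vect{e}_i\|\le E$, then $E\ge\eo$.
\item[(b)] If it guarantees that the full input $\vect{u}_i$ has modulus $\Omega$ and $|e_{\rho,i}|\le E$, then $E\ge\min\{\eo,\rho_d\}$.
\item[(c)] Suppose $\vect{o}_j=-\vect{o}_i$ for some follower $j$. If the controller guarantees that $\vect{\nu}_i$ and $\vect{\nu}_j$ have modulus $\Omega$, that $\|\vect{e}_i\|,\|\vect{e}_j\|\le E<\rho_d$, and that $|e_{\delta,l}|\le E_\delta$ for all $l$, then
$$E_\delta\ge\frac{2}{\pi\rho_d}\Bigl(\eo-w_d\tau E-\frac{E^2}{\rho_d}\Bigr).$$
\end{enumerate}
\end{theorem}

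\begin{proof}
In each part, take $t_0$ and the initial motion from Lemma~\ref{lem:prefix}, and let $\eta>0$. All motions below continue this initial motion, so the inputs in question are continuous on $[t_0,\infty)$. Consequently, changing a motion after a time $t_1>t_0$ changes neither these inputs nor the positions at $t_1$.

(a) Fix a unit vector $\vect{b}$, and give every leader the velocity $\beta\vect{b}$ after $t_0$. Then $\vect{b}^T\dot{\vect{e}}_i=\vect{b}^T\vect{\nu}_i-\beta$. Since $\vect{e}_i$ is bounded, there is a time $t_1>t_0$ with $\vect{b}^T\vect{\nu}_i(t_1)\ge\beta-\eta$. Now change all the velocities to $-\beta\vect{b}$ after $t_1$. Lemma~\ref{lem:rev}, with $\vect{x}=\vect{e}_i$, gives $2E\ge2\eo-\eta\tau$. Let $\eta\to0$.

(b) We may assume $E<\rho_d$. Then $\vect{x}=\vect{p}_i-\lap$ does not vanish on $[t_0,\infty)$, and $\vect{b}(t)=\vect{x}(t)/\|\vect{x}(t)\|$ is continuous there. We claim that for some continuation and some $t_1>t_0$,
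\begin{equation}\label{eq:flee}
\vect{b}(t_1)^T\vect{u}_i(t_1)\ge\beta-\eta .
\end{equation}
Suppose not, and let the leaders chase follower $i$ as follows. Put $T_0=t_0$. From time $T_k$ on, give them the velocity $\beta\vect{b}(T_k)$, until the first time $T_{k+1}$, if any, at which $\|\vect{b}(t)-\vect{b}(T_k)\|=\eta/(2\beta)$. The times $T_k$ cannot have a finite limit. If they did, the resulting motion could be continued past that limit, and its $\vect{b}$ would be discontinuous there. The chase is therefore a motion on $[0,\infty)$. Almost everywhere after $t_0$ it satisfies
$$\frac{d}{dt}\|\vect{x}\|=\vect{b}^T\vect{u}_i-\vect{b}^T\dot{\lap}\le(\beta-\eta)-\Bigl(\beta-\frac\eta2\Bigr)=-\frac\eta2 .$$
This is impossible, which proves the claim.

Given \eqref{eq:flee}, let the leaders move with velocity $-\beta\vect{b}(t_1)$ after $t_1$. Lemma~\ref{lem:rev}, with $\vect{\nu}=\vect{u}_i$, gives
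$$\|\vect{x}(t_1+\tau)\|\ge\vect{b}(t_1)^T\vect{x}(t_1+\tau)\ge\|\vect{x}(t_1)\|+2\eo-\eta\tau .$$
Both norms lie in $[\rho_d-E,\rho_d+E]$. Letting $\eta\to0$ gives $E\ge\eo$.

(c) Let $\vect{b}(t)=\dot{\vect{o}}_i/(\rho_dw_d)$, a unit vector with $\|\dot{\vect{b}}\|=w_d$. Put $\vect{e}=(\vect{e}_i+\vect{e}_j)/2$ and $\vect{\nu}=(\vect{\nu}_i+\vect{\nu}_j)/2$. For $l\in\{i,j\}$, let $\rho_l=\|\vect{p}_l-\lap\|$, and let $\gamma_l\in(-\pi/2,\pi/2)$ be the signed angle from $\vect{o}_l$ to $\vect{p}_l-\lap$. Then $|\rho_l-\rho_d|\le E$, $|\sin\gamma_l|\le E/\rho_d$, and
$$2\vect{b}^T\vect{e}=\rho_i\sin\gamma_i-\rho_j\sin\gamma_j .$$
The desired angles from $i$ to $j$ add up to $\pi$. Modulo $2\pi$, the difference $\gamma_j-\gamma_i$ equals the sum of $a_le_{\delta,l}$ over these angles. Since $|\gamma_j-\gamma_i|<\pi$, it follows that $|\gamma_j-\gamma_i|\le\pi E_\delta$. Therefore
$$|\vect{b}^T\vect{e}|\le Z:=\frac{\pi\rho_dE_\delta}{2}+\frac{E^2}{\rho_d}\quad\text{on }[t_0,\infty).$$

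Give the leaders the velocity $\beta\vect{b}(t)$ after $t_0$. Then $\frac{d}{dt}(\vect{b}^T\vect{e})\le w_dE+\vect{b}^T\vect{\nu}-\beta$. Since $\vect{b}^T\vect{e}$ is bounded, $\vect{b}^T\vect{\nu}\ge\beta-w_dE-\eta$ at some time $t_1>t_0$. Change the velocities to $-\beta\vect{b}(t_1)$ after $t_1$. Lemma~\ref{lem:rev}, together with $\|\vect{b}(t_1+\tau)-\vect{b}(t_1)\|\le w_d\tau$, gives
$$\begin{aligned}
Z+w_d\tau E&\ge\vect{b}(t_1)^T\vect{e}(t_1+\tau)\\
&\ge-Z+2\eo-(w_dE+\eta)\tau .
\end{aligned}$$
Letting $\eta\to0$ yields $Z\ge\eo-w_d\tau E$, which is the claim.
\end{proof}

The upper and lower bounds combine into our main result.

\begin{corollary}\label{cor:main}
For every budget $\Omega$, the infimum in Problem~1 equals $\eo$. Under Assumptions~\ref{ass:graph}--\ref{ass:clock}, the design \eqref{eq:est}, \eqref{eq:out}, \eqref{eq:ctrl} comes within any positive margin of it in any prescribed positive time.

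Suppose instead that the full inputs $\vect{u}_i$ must eventually be $A$-Lipschitz, where $A>\max\{\rho_dw_d^2,\ \beta^2/\rho_d\}$. Then no causal controller guarantees a radius error below $\beta^2/A$, and the design guarantees any radius error above $\beta^2/(A-\rho_dw_d^2)$.
\end{corollary}
\begin{proof}
The first part follows from Theorems~\ref{th:ctrl}, \ref{th:upper} and \ref{th:lower}(a), with $h$ small and $k_p$ large. In the second part, the lower bound is Theorem~\ref{th:lower}(b). For the upper bound, use the budget $(A-\rho_dw_d^2)s$ and the fact that $\|\ddot{\vect{o}}_i\|=\rho_dw_d^2$.
\end{proof}

For the angles we do not obtain the exact constant. However, let $\Omega(s)=As$ with $A\to\infty$, and let the pattern have two opposite places. Among controllers with $E=O(\eo)$, Theorem~\ref{th:lower}(c) shows that \eqref{eq:angle} is optimal up to a factor $\pi/2+o(1)$, provided $h=o(1/A)$.

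The next statement relates the optimum to the two remedies discussed in the introduction.

\begin{proposition}\label{prop:compare}
Let $\Omega(s)=As$, and consider the guarantee in Theorem~\ref{th:lower}(a).
\begin{enumerate}
\item[(a)] Suppose also that, for some fixed unit vector $\vect{b}$, the controller has $\vect{b}^T\vect{\nu}_i\le0$ whenever $\vect{b}^T\vect{e}_i\ge0$. Then $E\ge\frac32\beta^2/A$.
\item[(b)] Suppose that the guarantee is required only for motions whose velocities are $L$-Lipschitz, where $L>A$. Then $E\ge\beta^2(1/A-1/L)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Use the reversal from the proof of Theorem~\ref{th:lower}(a), with $\eta<\beta$, and put $s_*=(\beta-\eta)/A$. On $[t_1,t_1+s_*)$ we have $\vect{b}^T\vect{\nu}_i>0$, and hence $\vect{b}^T\vect{e}_i<0$. Thus
$$0\ge\vect{b}^T\vect{e}_i(t_1+s_*)\ge-E+\int_0^{s_*}(2\beta-\eta-As)\,ds .$$
The integral tends to $\frac32\beta^2/A$ as $\eta\to0$.

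(b) Lemma~\ref{lem:prefix} holds for this class of motions, with the same proof. After $t_0$, accelerate all leaders to the velocity $\beta\vect{b}$, and choose $t_1$ as before once they have reached it. At time $t_1+s$, give them the velocity $(\beta-\min\{Ls,2\beta\})\vect{b}$. Since $\tau=2\beta/A$,
$$\begin{aligned}
2E&\ge\int_0^\tau\bigl(\min\{Ls,2\beta\}-As-\eta\bigr)ds\\
&=\frac{2\beta^2}{A}-\frac{2\beta^2}{L}-\eta\tau .
\end{aligned}$$
Let $\eta\to0$.
\end{proof}

Part (a) covers componentwise error feedback through linear gains, fractional powers, boundary layers or funnels. Under a rate limit, these laws are at least $50\%$ above the optimum even when they are given the exact LAP. Part (b) shows that a known acceleration bound $L$ does not restore exactness, by higher-order sliding modes or by any other causal law, unless the rate limit is at least $L$.

\subsection{Delayed information}

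Let the graphs be fixed, and let every observation and communication link have a known constant delay. Write $d_{ij}$ for the smallest total delay along a path from leader $j$ to follower $i$. A causal controller \emph{respects the delays} if, for every $t\ge\max_{i,j}d_{ij}$, the input $\vect{u}_i$ on $[0,t)$ is determined by the path of each leader $j$ on $[0,t-d_{ij}]$.

\begin{theorem}\label{th:delay}
Let Assumptions~\ref{ass:graph}--\ref{ass:clock} hold with fixed graphs, and let $\Omega$ be a budget. Consider the controllers that respect the delays and guarantee that all $\vect{\nu}_i$ have modulus $\Omega$. The infimum of the bounds they guarantee on $\|\vect{e}_i\|$ is
\begin{equation}\label{eq:d1}
\eo+\frac\beta m\sum_{j=1}^md_{ij},
\end{equation}
and it can be approached for all $i$ at once. If they must also guarantee an exact pattern, meaning that $\vect{p}_i-\vect{o}_i$ is the same for all $i$, the infimum is
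\begin{equation}\label{eq:d2}
\eo+\frac\beta m\sum_{j=1}^md_j^*,\qquad d_j^*=\max_id_{ij}.
\end{equation}
\end{theorem}
\begin{proof}
For the upper bounds, forward each leader's position along the fastest paths. From time $\max_jd_j^*$ on, follower $i$ knows $\frac1m\sum_j\vect{p}_j^t(t-d_{ij})$. This signal is $\beta$-Lipschitz and lies within $\frac\beta m\sum_jd_{ij}$ of the LAP. Start \eqref{eq:est} at that time, with this signal in place of $\tilde{\vect{p}}_i$ and without the coupling term, and apply \eqref{eq:ctrl}. The proofs of Theorems~\ref{th:est} and \ref{th:ctrl}, applied to each follower separately, give \eqref{eq:d1} up to $\frac52\beta h$. If the followers instead delay the data of leader $j$ further, to the common age $d_j^*$, they all process the same signal. The pattern is then exact, and we obtain \eqref{eq:d2} up to $\frac52\beta h$.

For the lower bound \eqref{eq:d1}, start from the constant-velocity motion in the proof of Theorem~\ref{th:lower}(a). Choose $t_1>t_0+\max_jd_j^*$ with $\vect{b}^T\vect{\nu}_i(t_1)\ge\beta-\eta$. In this motion $\vect{b}^T\vect{e}_i(t_1)\ge-E$. Now reverse each leader $j$ at time $t_1-d_{ij}$. This leaves $\vect{p}_i(t_1)$ and $\vect{\nu}_i(t_1)$ unchanged, while $\lap(t_1)$ moves by $-\frac{2\beta}m\sum_jd_{ij}\vect{b}$. Lemma~\ref{lem:rev} gives
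$$E\ge-E+\frac{2\beta}m\sum_jd_{ij}+2\eo-\eta\tau ,$$
and we let $\eta\to0$.

For \eqref{eq:d2}, include the exact pattern among the conditions in Lemma~\ref{lem:prefix}. Modify the constant-velocity motion one leader at a time, reversing leader $j$ at time $t_1-d_j^*$. When leader $j$ is modified, a follower whose delay from $j$ equals $d_j^*$ keeps its path on $[0,t_1]$. The pattern is exact on $[t_0,\infty)$ both before and after the modification, so every follower keeps its path on $[t_0,t_1]$. Hence $\vect{p}_i(t_1)$ and, by continuity, $\vect{\nu}_i(t_1)$ survive all $m$ modifications. The last inequality then holds with $d_j^*$ in place of $d_{ij}$.
\end{proof}

Unlike \eqref{eq:est}, this scheme sends one position per leader, and its exact-pattern version needs delay lines.

\section{Numerical example}

We evaluate the bounds on the data of \cite{zhang}. The figures below come from the theorems, not from a simulation. There are four followers and two leaders, with $\beta=\sqrt5/2$ m/s, $\rho_d=8$ m and included angles $\frac{2\pi}5,\frac{2\pi}5,\frac{2\pi}5,\frac{4\pi}5$. The bounds reported in \cite{zhang} are about $0.1$ m for the radius and $0.0199$ for the angles, with no bound on the rate of the input.

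Take $\Omega(s)=15s$, $h=0.005$ s and $k_p=2$. Then $\tau\approx0.149$ s and $R=35$. From any initial state and for any motion of speed at most $\beta$, the pattern is exact after $1.015$ s. From then on the maneuvering acceleration is at most $15$ m/s$^2$, and
$$|e_{\rho,i}|\le\|\vect{e}_i\|\le0.0974\text{ m},\qquad |e_{\delta,i}|\le0.0124 .$$
By Theorem~\ref{th:lower}(a), no causal controller with this budget guarantees a position error below $0.0833$ m. A guarantee of $0.1$ m is impossible with a rate limit below $12.5$ m/s$^2$.

With $100$ evenly spaced followers, both of our bounds stay the same. The angle formula of \cite{zhang}, evaluated at $\epsilon=0.1$ m, rises to about $0.40$.

\section{Conclusion}

For targets of speed at most $\beta$ and a concave budget $\Omega$ on the settled maneuvering input, the optimal enclosing error is half the area between $\Omega$ and the level $2\beta$, up to the point where they meet. With a common clock and a connected undirected network, a continuous distributed design approaches this value in prescribed time and keeps the spacing pattern exact around its estimated center. Known constant delays add $\beta$ times the mean age of the data. The exact constant for the included angles, the exact optimum when the target accelerations are also bounded, and collision avoidance during the transient are left open.

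\end{document}
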